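\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,upgreek,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptionH}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Ltt}{\mathtt{L}}
\newcommand{\Ktt}{\mathtt{K}}
\newcommand{\mtt}{\mathtt{m}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\gs}{\mathsf{n}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Href}[1]{\textbf{H}\ref{#1}}
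\DeclareMathOperator{\Var}{Var}

\title{On the geometric convergence of the Metropolis adjusted\\ kinetic Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolis adjusted kinetic Langevin algorithm, or generalized Hamiltonian Monte Carlo, is the variant of MALA in which the momentum is only partially refreshed, and is reversed after each rejection. It has been in use since 1991, but to our knowledge its geometric convergence has not been established, even for strongly log-concave targets. We prove it for every potential that has a bounded Hessian and is convex outside a ball. The rate is explicit in the step size, the friction, the dimension and the Poincar\'e constant. For small steps it is the sharp hypocoercive rate of the kinetic Langevin diffusion, and above an explicit level of friction it gives the exact order of the relaxation time for each target. We also determine what momentum can gain. On strongly log-concave targets in dimension $d$ with condition number $\kappa$, the worst-case relaxation time of the best tuned algorithm is $\kappa\sqrt d$ up to a logarithmic factor, whereas that of MALA is known to be $\kappa d$.
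\end{abstract}

\section{Introduction}

Let $\pi=\rme^{-U}$ be a positive probability density on $\R^d$. Many methods for sampling from $\pi$ add a momentum variable and target $\mu=\pi\otimes\gs$, where $\gs$ is the standard Gaussian density. They are modelled on the kinetic Langevin diffusion with friction $\beta>0$,
\begin{equation}\label{eq:sde}
\rmd \mathbf{X}_t=\mathbf{P}_t\,\rmd t\;,\qquad
\rmd \mathbf{P}_t=-\nabla U(\mathbf{X}_t)\,\rmd t-\beta\mathbf{P}_t\,\rmd t+\sqrt{2\beta}\,\rmd\mathbf{B}_t\;,
\end{equation}
which leaves $\mu$ invariant. The long-time behaviour of \eqref{eq:sde} is well understood \cite{DMS,AAMN,CLW}, and so is that of its discretizations \cite{Mon,DEMS}. These discretizations are biased. Horowitz \cite{Hor} removed the bias with a Metropolis step. His algorithm alternates a partial refreshment of the momentum with one leapfrog step, and reverses the momentum whenever the leapfrog step is rejected. It is known as generalized Hamiltonian Monte Carlo (GHMC) or as the Metropolis adjusted kinetic Langevin algorithm, and it is standard in lattice field theory and molecular dynamics \cite{KP,LRS}. With full refreshment it reduces to the Metropolis Adjusted Langevin Algorithm (MALA).

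Durmus and Moulines \cite{DM} proved that MALA converges geometrically under smoothness and tail conditions on $U$ alone, at a rate which scales with the step size as that of the underlying diffusion does. Their key estimate bounds the negative logarithm of the acceptance ratio, in the tails, by a multiple of the squared norm of the Gaussian noise. In kinetic terms, it says that the energy gained in a leapfrog step is controlled by the momentum, however large the force is. This suggests that a similar theorem should hold for GHMC. However, GHMC is not reversible, its noise acts on the momentum only, and each rejection undoes the directed motion that makes \eqref{eq:sde} fast.

In this paper we prove such a theorem, with a rate that is explicit up to a universal constant, together with matching lower bounds. It follows that, in the worst case over smooth strongly log-concave targets, partial refreshment improves the relaxation time of MALA by a factor $\sqrt d$ and does not improve its dependence on the condition number.

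The assumptions and results are stated in Section~\ref{sec:main} and compared with earlier work in Section~\ref{sec:comparison}. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:extension} gives a cruder result that covers arbitrary potentials and several leapfrog steps. Standard facts are collected in the appendix.

\subsection*{Notation and convention}
The Euclidean norm and inner product are written $|x|$ and $x\cdot y$. The norm and inner product of $\mathrm{L}^2(\mu)$ are $\norm{\cdot}$ and $\ps{\cdot}{\cdot}$. For a vector or matrix valued function, $\norm{\cdot}$ is the $\mathrm{L}^2(\mu)$ norm of its Euclidean or Frobenius norm. Functions of $x$ are identified with functions of $z=(x,p)$, and $\Pi f(x)=\int f(x,p)\gs(p)\rmd p$ is the orthogonal projection onto them. We write $\norm{\cdot}_0$ for the operator norm on centred functions, and $\cL=\Delta-\nabla U\cdot\nabla$. The letters $c,C$ denote positive universal constants which may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

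\section{Main results}\label{sec:main}

Let $H(x,p)=U(x)+|p|^2/2$ and $S(x,p)=(x,-p)$. The leapfrog map with step size $h>0$ is $\Phi(x,p)=(y,p')$, where
\[
y=x+hp-(h^2/2)\nabla U(x)\;,\qquad p'=p-(h/2)\{\nabla U(x)+\nabla U(y)\}\;.
\]
Its energy error and acceptance probability are $\tau=H\circ\Phi-H$ and $\alpha=1\wedge\rme^{-\tau}$. For $\eta\in[0,1)$, define the Markov kernels
\begin{equation}\label{eq:TO}
Tf=\alpha\,f\circ\Phi+(1-\alpha)\,f\circ S\;,\qquad
Of(x,p)=\int f\bigl(x,\eta p+\sqrt{1-\eta^2}\,\xi\bigr)\gs(\xi)\rmd\xi\;.
\end{equation}
The GHMC kernel and its refreshment rate are
\[
P=OTO\;,\qquad \delta=1-\eta\in(0,1]\;.
\]
The kernel $P$ leaves $\mu$ invariant and uses one new gradient per step. It discretizes \eqref{eq:sde} if $\eta=\rme^{-\beta h/2}$. If $\eta=0$, the position is a Markov chain with kernel $R=\Pi T\Pi$, which is MALA with step size $h^2/2$.

We make two assumptions on the potential.

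\begin{assumptionH}\label{H:smooth}
$U$ is of class $\mathrm{C}^2$ and $\nabla U(0)=0$. There are $\Ltt>0$ and $\ell\in[0,\Ltt]$ such that $-\ell\,\Id\preceq\D^2U(x)\preceq\Ltt\,\Id$ for all $x\in\R^d$.
\end{assumptionH}

\begin{assumptionH}\label{H:convex}
There is $\Ktt\ge0$ such that $\D^2U(x)\succeq0$ whenever $|x|\ge\Ktt$.
\end{assumptionH}

Condition \Href{H:smooth} is the first assumption of \cite{DM}, and \Href{H:convex} is weaker than each of the two tail conditions used there. No third derivative is required. If $U$ is convex we take $\ell=\Ktt=0$. The rate of convergence is expressed through the Poincar\'e constant
\[
\lambda=\inf\bigl\{\norm{\nabla v}^2/\Var_\pi(v)\;:\;v\in\mathrm{C}_c^\infty(\R^d),\ v\ne0\bigr\}\;.
\]
It is positive under \Href{H:smooth} and \Href{H:convex} by Lemma~\ref{lem:poincare}, and $\lambda\ge\mtt$ if $\D^2U\succeq\mtt\Id$. We consider step sizes such that
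\begin{equation}\label{eq:step}
\Ltt h^2\,(d+\sqrt{\Ltt}\,\Ktt)\le1/24\;,
\end{equation}
and we set
\begin{equation}\label{eq:psi}
\psi=\frac{\delta\,h^2\lambda}{\bigl(\delta+h\sqrt{\lambda+\ell}+\Ltt h^2\sqrt d\,\bigr)^2}\;.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \Href{H:smooth}, \Href{H:convex} and \eqref{eq:step}, and let $\eta\in[0,1)$. Then, for all $n\ge0$,
\begin{equation}\label{eq:L2}
\norm{P^n}_0\le\rme^{1-c\psi n}\;.
\end{equation}
Moreover, for every starting point $z=(x,p)\in\R^{2d}$,
\begin{equation}\label{eq:TV}
\norm{P^n(z,\cdot)-\mu}_{\mathrm{TV}}\le C\,\delta^{-1}(h\delta)^{-d/2}\,(1+\Ltt h^2|p|^2)\,\rme^{H(z)/2}\,\rme^{-c\psi n}\;.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

Take $\eta=\rme^{-\beta h/2}$ with $\beta h\le1$. The rate per unit of time is then
\[
\frac{\psi}{h}\asymp\frac{\beta\lambda}{(\beta+\sqrt{\lambda+\ell}+\Ltt h\sqrt d)^2}\;.
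\]
Without the term $\Ltt h\sqrt d$, this is the rate that Cao, Lu and Wang \cite{CLW} obtained for the diffusion \eqref{eq:sde}. That term accounts for the momentum reversals, and it is harmless as soon as $\Ltt h\sqrt d\le\beta+\sqrt{\lambda}$. Since the prefactor in \eqref{eq:L2} is universal, the operator $h(\Id-P)^{-1}$, which solves the Poisson equation, is bounded on centred functions uniformly in $h$.

The next result shows that the rate is sharp for each individual target. Define the relaxation time $\trel=\inf\{n\ge1:\norm{P^n}_0\le1/\rme\}$.

\begin{theorem}\label{thm:exact}
Assume \Href{H:smooth}, \Href{H:convex} and \eqref{eq:step}. If $\delta\ge h\sqrt\ell+\Ltt h^2\sqrt d$, then
\[
\trel\asymp\frac1\delta+\frac{\delta}{h^2\lambda}\;.
\]
\end{theorem}

For a convex potential, it is therefore beneficial to decrease $\delta$ from the value $1$, which corresponds to MALA, down to $\max(h\sqrt\lambda,\Ltt h^2\sqrt d)$. Our last result says that no other tuning does substantially better in the worst case. Let $\mathcal U(\mtt,\Ltt)$ be the set of $\mathrm{C}^2$ potentials on $\R^d$ with $\mtt\Id\preceq\D^2U\preceq\Ltt\Id$, and let $\kappa=\Ltt/\mtt$.

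\begin{theorem}\label{thm:minimax}
If $d\ge2$ and $4\le\kappa\le\rme^{cd}$, then
\[
\frac{\kappa\sqrt d}{\log(\kappa d)}\;\lesssim\;\inf_{h>0,\ \eta\in[0,1)}\ \sup_{U\in\mathcal U(\mtt,\Ltt)}\trel\;\lesssim\;\kappa\sqrt d\;.
\]
The upper bound holds for all $d\ge1$ and $\kappa\ge1$, with $\Ltt h^2=1/(24d)$ and $\eta=1-d^{-1/2}$.
\end{theorem}

Theorems~\ref{thm:exact} and \ref{thm:minimax} are proved in Sections~\ref{sec:proof-exact} and \ref{sec:proof-minimax}. If the infimum is restricted to $\eta=0$, it is at least of order $\kappa d/\log d$, by a result of Lee, Shen and Tian \cite{LST}.

The proof of Theorem~\ref{thm:main} does not go through a drift condition for $P$. We bound $\norm{(P-\zeta)f}$ from below for every complex $\zeta$ with $|\zeta|=1$, using two facts.
\begin{enumerate}
\item[(I)] A function whose norm is almost preserved by $P$ is close to a function of $x$ with a controlled gradient (Proposition~\ref{prop:dissipation}). This step uses a uniform bound on $\tau$ of the type found in \cite{DM}.
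\item[(II)] On functions $u(x)$ and $p\cdot\nabla b(x)$, the kernel $T$ satisfies the same estimates as the exact Hamiltonian flow, up to an error governed by $\Ltt h^2\sqrt d$ (Proposition~\ref{prop:transport}).
\end{enumerate}
The uniform bound on the rejection probability is only of order $\Ltt h^2d$, and using it in (II) would give no gain over MALA. To obtain $\sqrt d$, we interpolate the leapfrog step by volume preserving maps and integrate by parts along the interpolation.

\subsection{Comparison with existing literature}\label{sec:comparison}

For MALA, \cite{DM} proves $V$-uniform geometric ergodicity with constants that are uniform in the step size but grow very fast with $d$. For strongly convex potentials, a uniform bound on the acceptance probability also gives a spectral gap which is polynomial in $d$, see \cite{LT} and \cite[Proposition G.1]{Qin}. The main content of Theorem~\ref{thm:main} is therefore the case $\eta>0$. The order $\kappa\sqrt d$ is known, up to logarithms, for MALA from a warm start \cite{WSC,CG} and for the inverse spectral gap of MALA with a randomized step size \cite{Qin}. GHMC achieves it in operator norm with a fixed step size.

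For Metropolis adjusted kinetic schemes, ergodicity without a rate is shown in \cite{BV}. Bou-Rabee and Oberd\"orster \cite{BO} bound the mixing time of a closely related scheme, for strongly convex potentials with a Lipschitz Hessian. They work in a domain where rejections are rare, so the step size depends on the required accuracy and geometric convergence does not follow. The recent papers \cite{BR,Obe} obtain mixing times with a $\sqrt\kappa$ dependence for a different chain, in which the uniform variable of the Metropolis test persists from one step to the next. Theorem~\ref{thm:minimax} shows that the classical algorithm has no such acceleration on $\mathcal U(\mtt,\Ltt)$. Our sharp statements concern the relaxation time. The mixing time from a point given by \eqref{eq:TV} is larger by the logarithm of the prefactor, which is at least of order $d$, and we do not claim that it is optimal.

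Several ideas in the proofs come from earlier work. Test functions of the form $p\cdot\nabla b(x)$ are the basis of $\mathrm{L}^2$ hypocoercivity in continuous time \cite{DMS,AAMN,CLW,EL}, and hypocoercive resolvent bounds are studied in \cite{BFLS}. The passage from resolvent bounds to decay is a discrete form of an argument in \cite{HS,Wei}. The fact that the energy error has size $\Ltt h^2\sqrt d$ at stationarity goes back to \cite{WSC,CG}, and Lemma~\ref{lem:energy} is a weighted version of it. The use of a smoothing kernel dominated by a Metropolis kernel, at the end of the proof of Proposition~\ref{prop:dissipation}, appears in \cite{AP}.

\section{Proof of the main results}\label{sec:proofs}

All statements are invariant under the change of variable $x\mapsto\sqrt{\Ltt}\,x$, so we assume that $\Ltt=1$. We write $g=\nabla U$ and $Sf=f\circ S$.

The map $S\circ\Phi$ is a volume preserving involution, and it preserves the measure $\alpha\mu$, whose density is proportional to $\rme^{-\max(H,H\circ\Phi)}$. Hence the Metropolis kernel $TS$ is self-adjoint. The kernel $O$ is self-adjoint and commutes with $S$. It satisfies $O\Pi=\Pi$ and $\norm{O(\Id-\Pi)f}\le\eta\norm{(\Id-\Pi)f}$. Therefore
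\begin{equation}\label{eq:basic}
T^*=STS\;,\qquad P^*=SPS\;,\qquad \norm f^2-\norm{Of}^2\ge\delta\norm{f-\Pi f}^2\;.
\end{equation}
We denote by $\norm{\cdot}_\alpha$ the norm of $\mathrm{L}^2(\alpha\mu)$.

\subsection{Bounds on the acceptance ratio}

We begin with a global version of the tail estimate of \cite{DM}, which does not require strong convexity.

\begin{lemma}\label{lem:accept}
Assume \Href{H:smooth}, \Href{H:convex} and \eqref{eq:step}. Then $\tau(x,p)\le3h^2|p|^2+h^4\Ktt^2$ for all $x,p\in\R^d$.
\end{lemma}
\begin{proof}
Let $v=y-x$, $e=g(y)-g(x)$ and $B=U(x)-U(y)+g(y)\cdot v$. Then $|e|\le|v|$ and $|B|\le|v|^2/2$. Expanding $|p'|^2$ gives
\[
\tau=-B+(h/2)\,p\cdot e+(h^2/8)|e|^2\le-B+|e|^2/2+h^2|p|^2/4\;.
\]
Suppose that $|x|\ge\Ktt+|v|$. Then $U$ is convex on the closed ball of centre $x$ and radius $|v|$, which contains $y$ and $x+e$. Hence
\[
U(y)+g(y)\cdot(e-v)\le U(x+e)\le U(x)+g(x)\cdot e+|e|^2/2\;.
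\]
This says that $B\ge|e|^2/2$, so $\tau\le h^2|p|^2/4$.

Otherwise $|g(x)|\le|x|\le\Ktt+|v|$, so $|v|\le h|p|+h^2(\Ktt+|v|)/2$ and $|v|\le(8/7)(h|p|+h^2\Ktt/2)$. The claim then follows from $\tau\le|v|^2+h^2|p|^2/4$.
\end{proof}

We now interpolate the leapfrog step. For $z=(x,p)$ and $t\in[0,1]$, set $s_t=1/2-t$ and define $z_t=\Psi_t(z)=(x_t,p_t)$ by
\begin{equation}\label{eq:interp}
q=p-(h/2)g(x)\;,\qquad x_t=x+thq\;,\qquad p_t=q+hs_t\,g(x_t)\;.
\end{equation}
Then $\Psi_0$ is the identity and $\Psi_1=\Phi$. Each $\Psi_t$ is a composition of three shears, hence a volume preserving bijection. We have $\dot x_t=hq$ and $\dot p_t=-hg(x_t)+h^2s_t\D^2U(x_t)q$, so that
\begin{equation}\label{eq:Hdot}
\frac{\rmd}{\rmd t}H(z_t)=h^2s_t\bigl\{p_t\cdot\D^2U(x_t)q-|g(x_t)|^2\bigr\}\;.
\end{equation}
The image of $\alpha\mu$ under $\Psi_t$ has a density $\rho_t$ with respect to $\mu$, given by
\begin{equation}\label{eq:rho}
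\rho_t(z_t)=\exp\{H(z_t)-\max(H(z_0),H(z_1))\}\;.
\end{equation}
In particular $\rho_0=\alpha$. For $t\in(0,1)$ put
\[
\omega_t=\{t(1-t)\}^{-1/2}\;,\qquad k_t=\exp\{-t(1-t)h^2|g|^2/32\}\;.
\]
We will use repeatedly that
\begin{equation}\label{eq:k}
\omega_t\ge2\;,\qquad\int_0^1\omega_t\,\rmd t\lesssim1\;,\qquad h|g|k_t\lesssim\omega_t\;,\qquad|g||\nabla k_t|\lesssim1\;.
\end{equation}

\begin{lemma}\label{lem:rho}
Assume \Href{H:smooth} and \eqref{eq:step}, and let $t\in(0,1)$. Then $\rho_t(x,p)\le\rme^{h^2|p|^2/2}k_t(x)^2$. If $F(x,p)$ is a polynomial of degree at most $3$ in $p$ with measurable coefficients, then
\begin{equation}\label{eq:transfer}
\norm{F\circ\Psi_t}_\alpha+\norm{\rho_tF}\lesssim\norm{k_tF}\;.
\end{equation}
\end{lemma}
\begin{proof}
Write $g_r=g(x_r)$. For $r\in[0,1]$ we have $|p_r|\le|q|+h|g_r|/2$, $|g_r-g_t|\le h|q|$ and $|q|\le|p_t|+h|g_t|/2$. Since $h^2\le1/8$,
\[
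p_r\cdot\D^2U(x_r)q-|g_r|^2\le(1+h^2/8)|q|^2-|g_r|^2/2\le2|q|^2-|g_t|^2/4\le4|p_t|^2-|g_t|^2/8\;.
\]
Integrate \eqref{eq:Hdot} over $[0,t]$ if $t\le1/2$, and over $[t,1]$ otherwise. On this interval $s_r$ has constant sign and $\int|s_r|\rmd r=t(1-t)/2$. In both cases
\[
\log\rho_t(z_t)\le\{t(1-t)h^2/2\}\{4|p_t|^2-|g_t|^2/8\}\;,
\]
which proves the first claim.

Next, $\norm{F\circ\Psi_t}_\alpha^2=\mu(\rho_tF^2)$. Thus the squares of both terms in \eqref{eq:transfer} are at most $\mu(k_t^2\rme^{h^2|p|^2}F^2)$. By \eqref{eq:step}, $\Pi(\rme^{2h^2|p|^2})=(1-4h^2)^{-d/2}\lesssim1$. For polynomials of degree at most $3$, Gaussian hypercontractivity \cite[Chapter 5]{Jan} gives
\begin{equation}\label{eq:hyper}
\Pi(F^4)^{1/2}\lesssim\Pi(F^2)\;.
\end{equation}
We conclude by the Cauchy--Schwarz inequality in $p$.
\end{proof}

Since $q=p_t-hs_tg(x_t)$, the right-hand side of \eqref{eq:Hdot} equals $e_t(z_t)$, where
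\[
e_t=h^2s_t\bigl\{(p\cdot\D^2Up-\Delta U)+\cL U-hs_t\,p\cdot\D^2Ug\bigr\}\;.
\]
The two parts of $\cL U=\Delta U-|g|^2$ are typically of order $d$, but their difference is of order $\sqrt d$. The next lemma shows that this cancellation survives multiplication by a weight.

\begin{lemma}\label{lem:energy}
Assume \Href{H:smooth} and \eqref{eq:step}. For $t\in(0,1)$ and $G\in\mathrm{C}^1_c(\R^d)$,
\begin{equation}\label{eq:energy}
\norm{k_te_tG}\lesssim\omega_t\bigl\{h^2\sqrt d\,\norm G+h\norm{\nabla G}\bigr\}\;.
\end{equation}
Moreover, $\norm\tau_\alpha\lesssim h^2\sqrt d$.
\end{lemma}
\begin{proof}
We have $\Pi\{(p\cdot\D^2Up-\Delta U)^2\}\le2d$ and $\Pi\{(p\cdot\D^2Ug)^2\}\le|g|^2$. By \eqref{eq:k}, the first and third terms of $e_t$ contribute at most $Ch^2(\sqrt d+\omega_t)\norm G$. For the second term, apply \eqref{eq:ibp2} of Lemma~\ref{lem:ibp} to $k_tG$, and then use \eqref{eq:ibp1} and \eqref{eq:k}:
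\begin{align*}
\norm{k_tG\,\cL U}&\lesssim\sqrt d\,\norm G+\norm{|g|G}+\norm{|g||\nabla k_t|G}+\norm{|g|k_t\nabla G}\\
&\lesssim\sqrt d\,\norm G+\omega_th^{-1}\norm{\nabla G}\;.
\end{align*}
This proves \eqref{eq:energy}. Letting $G$ increase to $1$ with $\sup|\nabla G|\to0$ gives $\norm{k_te_t}\lesssim\omega_th^2\sqrt d$. Since $\tau=\int_0^1e_t\circ\Psi_t\,\rmd t$, the last claim follows from \eqref{eq:transfer} and Minkowski's inequality.
\end{proof}

\subsection{Action of the Metropolis step on test functions}

For $b\in\mathrm{C}_c^\infty(\R^d)$, define
\[
\phi_b(x,p)=p\cdot\nabla b(x)\;,\qquad\cN(b)=h\norm{\cL b}+h\norm{\D^2b}+h^2\sqrt d\,\norm{\nabla b}\;.
\]

\begin{proposition}\label{prop:transport}
Assume \Href{H:smooth} and \eqref{eq:step}. Let $u\in\mathrm{C}^1(\R^d)$ be bounded with bounded gradient, and let $b\in\mathrm{C}_c^\infty(\R^d)$. Then
\begin{gather}
\norm{(T-\Id)u}\le\norm{u\circ\Phi-u}_\alpha\lesssim h\norm{\nabla u}\;,\label{eq:T1}\\
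\norm{(T-\Id)\phi_b}\lesssim\cN(b)\;,\label{eq:T2}\\
\bigl|\ps{(T-\Id)u}{\phi_b}-h\ps{\nabla u}{\nabla b}\bigr|\lesssim h\norm{\nabla u}\,\cN(b)\;.\label{eq:T3}
\end{gather}
\end{proposition}

We first prove a lemma. Let $\sG=\{(x,p):h|p|\le1,\ h|g(x)|\le1\}$, and let $V_b(z)=\int_0^1|\frac{\rmd}{\rmd t}\phi_b(z_t)|\,\rmd t$ be the variation of $\phi_b$ along the interpolation.

\begin{lemma}\label{lem:phi}
Assume \Href{H:smooth} and \eqref{eq:step}. For $b\in\mathrm{C}_c^\infty(\R^d)$ and $t\in[0,1]$,
\[
\norm{V_b}_\alpha+\norm{\1_{\sG^c}\phi_b}+\norm{(\rho_t-1)\1_{\sG}\phi_b}\lesssim\cN(b)\;.
\]
\end{lemma}
\begin{proof}
\emph{First term.} We have $\frac{\rmd}{\rmd r}\phi_b(z_r)=F_r(z_r)$ with
\[
F_r=h(p\cdot\D^2b\,p-\Delta b)+h\cL b-h^2s_r\,p\cdot\D^2b\,g+h^2s_r\nabla b\cdot\D^2U(p-hs_rg)\;.
\]
Since $\norm{p\cdot\D^2b\,p-\Delta b}^2=2\norm{\D^2b}^2$, \eqref{eq:k} gives $\norm{k_rF_r}\lesssim\omega_r\cN(b)$. We apply \eqref{eq:transfer} and Minkowski's inequality.

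\emph{Second term.} By Markov's inequality for $\rme^{|p|^2/4}$ and \eqref{eq:step},
\[
\mu(h|p|>1)\le2^{d/2}\rme^{-1/(4h^2)}\le\rme^{-1/(8h^2)}\lesssim h^8\;.
\]
The Cauchy--Schwarz inequality in $p$ then gives $\norm{\1_{\{h|p|>1\}}\phi_b}\lesssim h^2\norm{\nabla b}$. Next, fix a smooth $\chi:\R_+\to[0,1]$ which vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. Let $F=\chi(h|g|)\partial_ib$. By \eqref{eq:ibp1}, $\norm F/(2h)\le\sqrt d\norm F+2\norm{\nabla F}$. Since $\sqrt d\le1/(4h)$, we get
\[
\norm F\le8h\norm{\nabla F}\lesssim h\norm{\nabla\partial_ib}+h^2\norm{\partial_ib}\;.
\]
Summing the squares over $i$ yields $\norm{\1_{\{h|g|>1\}}\phi_b}\lesssim\cN(b)$.

\emph{Third term.} Let $J(z)=\int_0^1|e_r(z_r)|\rmd r$. By \eqref{eq:rho}, $|\log\rho_t(z_t)|\le J(z)$. If $z_t\in\sG$, then $|q|$, $|p_r|$ and $|g(x_r)|$ are at most $C/h$ for all $r$, so $J(z)\lesssim1$ by \eqref{eq:Hdot}. For such $z$ we thus have $(\rho_t(z_t)-1)^2\lesssim\rho_t(z_t)(J(z)\wedge1)^2$. Consequently
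\[
\norm{(\rho_t-1)\1_{\sG}\phi_b}\lesssim\norm{(J\wedge1)\,\phi_b\circ\Psi_t}_\alpha\;.
\]
Since $|\phi_b(z_t)|\le\min_r|\phi_b(z_r)|+V_b(z)$,
\[
(J(z)\wedge1)|\phi_b(z_t)|\le\int_0^1|(e_r\phi_b)(z_r)|\,\rmd r+V_b(z)\;.
\]
Finally, by \eqref{eq:transfer}, \eqref{eq:hyper} and Lemma~\ref{lem:energy} with $G=\partial_ib$,
\[
\norm{(e_r\phi_b)\circ\Psi_r}_\alpha\lesssim\norm{k_re_r\phi_b}\lesssim\norm{k_re_r\nabla b}\lesssim\omega_r\cN(b)\;.
\]
Integrating over $r$ and using the bound on the first term completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Set $a_t=h(p-hs_tg)\cdot\nabla u$. Then
\begin{equation}\label{eq:Tu}
(T-\Id)u=\alpha\,(u\circ\Phi-u)=\alpha\int_0^1a_t\circ\Psi_t\,\rmd t\;.
\end{equation}
By \eqref{eq:transfer} and \eqref{eq:k},
\begin{equation}\label{eq:at}
\norm{a_t\circ\Psi_t}_\alpha+\norm{\rho_ta_t}\lesssim\omega_th\norm{\nabla u}\;,
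\end{equation}
and \eqref{eq:T1} follows.

Since $S\phi_b=-\phi_b$, we have $(T-\Id)\phi_b=\alpha(\phi_b\circ\Phi-\phi_b)-2(1-\rho_0)\phi_b$. Moreover $|\phi_b\circ\Phi-\phi_b|\le V_b$ and $0\le\rho_0\le1$. Thus \eqref{eq:T2} follows from Lemma~\ref{lem:phi} with $t=0$.

By \eqref{eq:Tu}, $\ps{(T-\Id)u}{\phi_b}=\int_0^1\mu(\alpha\,(a_t\circ\Psi_t)\,\phi_b)\,\rmd t$. Replace $\phi_b$ by $\phi_b\circ\Psi_t$ in the integrand. This changes it by at most $\norm{a_t\circ\Psi_t}_\alpha\norm{V_b}_\alpha$, and turns it into $\mu(\rho_ta_t\phi_b)$. Now let
\[
\tilde a_t=h\bigl(p-hs_t\1_{\{h|g|\le1\}}g\bigr)\cdot\nabla u\;.
\]
Integrating in $p$ gives $\mu(\tilde a_t\phi_b)=h\ps{\nabla u}{\nabla b}$ and $\norm{\tilde a_t}\lesssim h\norm{\nabla u}$. Since $\tilde a_t=a_t$ on $\sG$,
\[
|\mu(\rho_ta_t\phi_b)-\mu(\tilde a_t\phi_b)|\le\norm{\tilde a_t}\,\norm{(\rho_t-1)\1_{\sG}\phi_b}+(\norm{\rho_ta_t}+\norm{\tilde a_t})\,\norm{\1_{\sG^c}\phi_b}\;.
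\]
By \eqref{eq:at} and Lemma~\ref{lem:phi}, both errors are at most $C\omega_th\norm{\nabla u}\cN(b)$. Integration over $t$ gives \eqref{eq:T3}.
\end{proof}

By taking real and imaginary parts, the proposition extends to complex valued $u$ and $b$.

\subsection{Dissipation}

For $f\in\mathrm{L}^2(\mu)$, let $\cD(f)=\norm f^2-\norm{Pf}^2$. The following lemma needs no assumption on $U$ or $h$.

\begin{lemma}\label{lem:abstract}
Let $f\in\mathrm{L}^2(\mu)$ and $f_0=\Pi f$. Then
\[
\norm{f-f_0}^2\le\cD(f)/\delta\;,\qquad\norm{f_0}^2-\norm{Rf_0}^2\le4\cD(f)/\delta\;.
\]
\end{lemma}
\begin{proof}
Split $\cD(f)$ according to the three factors of $P$. By \eqref{eq:basic},
\[
\cD(f)\ge\delta\norm{f-f_0}^2+\bigl(\norm{Of}^2-\norm{TOf}^2\bigr)+\delta\norm{(\Id-\Pi)TOf}^2\;.
\]
All three terms are nonnegative, which gives the first bound. The map $N(F)=(\norm F^2-\norm{\Pi TF}^2)^{1/2}$ is a seminorm dominated by $\norm\cdot$, and the last two terms show that $N(Of)^2\le\cD(f)/\delta$. Hence $N(f_0)\le N(Of)+\norm{O(f-f_0)}\le2(\cD(f)/\delta)^{1/2}$.
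\end{proof}

\begin{proposition}\label{prop:dissipation}
Assume \Href{H:smooth}, \Href{H:convex} and \eqref{eq:step}. Let $f$ be bounded and measurable, with real or complex values. There is a bounded $u\in\mathrm{C}^1(\R^d)$ with bounded gradient such that $\pi(u)=\mu(f)$ and
\[
\norm{f-u}^2+h^2\norm{\nabla u}^2\lesssim\cD(f)/\delta\;.
\]
\end{proposition}
\begin{proof}
Let $Q(x,\cdot)$ be the Gaussian law with mean $x-h^2g(x)/2$ and covariance $h^2(1+6h^2)^{-1}\Id$. By Lemma~\ref{lem:accept} and \eqref{eq:step},
\[
R(x,\cdot)\ge\rme^{-h^4\Ktt^2}(1+6h^2)^{-d/2}\,Q(x,\cdot)\ge Q(x,\cdot)/2\;.
\]
Let $f_0=\Pi f$, $f_1=Rf_0$ and $u=Qf_1$. Since $R$ is a self-adjoint contraction, the spectral theorem and Lemma~\ref{lem:abstract} give
\[
\max\bigl(\norm{f_0-Rf_1}^2,\ \norm{f_1}^2-\norm{Rf_1}^2\bigr)\le\norm{f_0}^2-\norm{Rf_0}^2\le4\cD(f)/\delta\;.
\]
From $R\ge Q/2$ we obtain, for every $x$,
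\[
\Var_{Q(x,\cdot)}(f_1)+|u(x)-Rf_1(x)|^2=\int|f_1(y)-Rf_1(x)|^2\,Q(x,\rmd y)\le2\Var_{R(x,\cdot)}(f_1)\;.
\]
The integral of the right-hand side against $\pi$ is $2(\norm{f_1}^2-\norm{Rf_1}^2)$. Differentiating the Gaussian density and applying the Cauchy--Schwarz inequality to each directional derivative gives
\[
h^2|\nabla u(x)|^2\le(1+h^2/2)^2(1+6h^2)\Var_{Q(x,\cdot)}(f_1)\;.
\]
We have thus bounded $h\norm{\nabla u}$ and the norm of each term in $f-u=(f-f_0)+(f_0-Rf_1)+(Rf_1-u)$. Adding the constant $\mu(f-u)$ to $u$ does not increase $\norm{f-u}$.
\end{proof}

\subsection{Resolvent bound}

\begin{proposition}\label{prop:resolvent}
Assume \Href{H:smooth}, \Href{H:convex} and \eqref{eq:step}. For every complex $\zeta$ with $|\zeta|=1$ and every complex valued $f\in\mathrm{L}^2(\mu)$ with $\mu(f)=0$, we have $\norm{(P-\zeta)f}\gtrsim\psi\norm f$.
\end{proposition}
\begin{proof}
By density and homogeneity we may assume that $f$ is bounded and $\norm f=1$. Put
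\[
\varepsilon=\norm{(P-\zeta)f}\;,\quad\sigma=\sqrt{\varepsilon/\delta}\;,\quad\theta=|\zeta-1|\;,\quad
\Lambda=\frac{\delta+h\sqrt{\lambda+\ell}+h^2\sqrt d}{h\sqrt\lambda}\ge1\;.
\]
Since $\psi=\delta/\Lambda^2$, we must show that $\sigma\Lambda\gtrsim1$. We may assume that $\sigma\le1$, so that $\varepsilon\le\sigma\delta$. As $\norm{Pf}\ge1-\varepsilon$, we have $\cD(f)\le2\varepsilon$. Proposition~\ref{prop:dissipation} gives a decomposition
\begin{equation}\label{eq:decomp}
f=u+w\;,\qquad\pi(u)=0\;,\qquad\norm w+h\norm{\nabla u}\lesssim\sigma\;.
\end{equation}
If $\delta\ge1/2$, then $1\le\norm w+\norm{\nabla u}/\sqrt\lambda\lesssim\sigma\Lambda$ and we are done. From now on $\eta\ge1/2$.

\emph{Step 1: testing against $\phi_b$.} Let $b\in\mathrm{C}_c^\infty(\R^d)$. We have $\norm{\phi_b}=\norm{\nabla b}$, $O\phi_b=\eta\phi_b$ and $\ps u{\phi_b}=0$. Hence
\begin{align*}
\ps{(P-\zeta)f}{\phi_b}&=\eta\ps{(T-\Id)u}{\phi_b}+\ps w{(P^*-\bar\zeta)\phi_b}\;,\\
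(P^*-\bar\zeta)\phi_b&=(\eta^2-\bar\zeta)\phi_b+\eta\,O(T^*-\Id)\phi_b\;.
\end{align*}
By \eqref{eq:basic}, $\norm{(T^*-\Id)\phi_b}=\norm{(T-\Id)\phi_b}$. Therefore \eqref{eq:T2}, \eqref{eq:T3} and \eqref{eq:decomp} yield
\[
h|\ps{\nabla u}{\nabla b}|\lesssim\sigma\bigl\{(\delta+\theta)\norm{\nabla b}+\cN(b)\bigr\}\;.
\]
Bounding $\norm{\D^2b}$ by \eqref{eq:ibp3}, we get
\begin{equation}\label{eq:dual}
|\ps u{\cL b}|\lesssim\sigma\bigl\{\norm{\cL b}+(\Lambda\sqrt\lambda+\theta/h)\norm{\nabla b}\bigr\}\;.
\end{equation}
Since $\pi$ is positive and locally Lipschitz, $-\cL$ is essentially self-adjoint on $\mathrm{C}_c^\infty(\R^d)$ \cite{Wie}. Let $A$ be its closure. We have $\norm{\nabla b}^2=\ps{Ab}b$, so \eqref{eq:dual} and the bound $\norm{(T-\Id)b}\lesssim h\norm{\nabla b}$ extend to all $b$ in the domain of $A$. On centred functions, the spectrum of $A$ lies in $[\lambda,\infty)$.

Let $c_1\in(0,1]$ be a constant to be chosen below. Set $\nu=\max(\sqrt\lambda,c_1\theta/h)$, $u_+=\1_{[\nu^2,\infty)}(A)u$ and $u_-=u-u_+$.

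\emph{Step 2: high frequencies.} Take $b=A^{-1}u_+$ in \eqref{eq:dual}. Since $\norm{\nabla b}\le\norm{u_+}/\nu$, we obtain $\norm{u_+}\lesssim\sigma(\Lambda+1/c_1)$.

\emph{Step 3: low frequencies.} If $\nu=\sqrt\lambda$, then $u_-=0$. Otherwise $\theta\ge h\sqrt\lambda$ and $h\norm{\nabla u_-}\le c_1\theta\norm{u_-}$. By \eqref{eq:basic} and \eqref{eq:T1},
\[
\norm{(P^*-\Id)u_-}\le\norm{(T-\Id)u_-}\le C_1c_1\theta\norm{u_-}
\]
with a universal $C_1\ge1$. The identity $(\zeta-1)\ps f{u_-}=\ps f{(P^*-\Id)u_-}-\ps{(P-\zeta)f}{u_-}$ gives $|\ps f{u_-}|\le(C_1c_1+\varepsilon/\theta)\norm{u_-}$. We also have $\ps f{u_-}=\norm{u_-}^2+\ps w{u_-}$ and $\varepsilon/\theta\le\sigma\Lambda$. Hence $\norm{u_-}\le C_1c_1+\sigma\Lambda+\norm w$.

Choose $c_1=1/(2C_1)$. Then $1\le\norm w+\norm{u_+}+\norm{u_-}\le1/2+C\sigma\Lambda$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

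Since $\psi\le\delta\le1$, the bound \eqref{eq:L2} follows from Proposition~\ref{prop:resolvent} and Lemma~\ref{lem:GP}. We may take $c\le1/32$ in it.

To prove \eqref{eq:TV}, start the chain at $z=(x,p)$ and let $\mathsf t\ge1$ be the first step at which a proposal is accepted. We first bound the tail of $\mathsf t$. Let $W(p)=1+h^2|p|^2$ and $a=1-\eta^2\ge\delta$. Then
\[
OW=W-a(h^2|p|^2-h^2d)\le(1+a/24)W\;.
\]
If $h^2|p|^2\ge1/4$, then $OW\le(1-a/6)W$. Otherwise $\alpha\ge1/\rme$ by Lemma~\ref{lem:accept}. In both cases $(1-\alpha)OW\le(1-a/6)W$, and so $O\{(1-\alpha)OW\}\le(1-\delta/8)W$. Since $OW$ is even, iteration gives
\begin{equation}\label{eq:tail}
\PP(\mathsf t>j)\le W(p)\,\rme^{-\delta j/8}\;.
\end{equation}

Let $\nu_j$ be the law of the state after $j$ steps, restricted to the event $\{\mathsf t=j\}$. We claim that
\begin{equation}\label{eq:density}
\nu_j\le M\mu\;,\qquad M=(h\delta)^{-d}\rme^{H(z)}\;.
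\end{equation}
The transition density $o$ of the refreshment satisfies
\begin{equation}\label{eq:o}
\gs(p_1)\,o(p_1,p_2)=\gs(p_2)\,o(p_2,p_1)\le(2\uppi\delta)^{-d/2}\gs(p_2)\;.
\end{equation}
After the first refreshment, the momentum therefore has a density at most $M_0\gs$, with $M_0=\delta^{-d/2}\rme^{|p|^2/2}$. This bound is preserved by restriction to an event, by reversal and by further refreshments. For $\tilde p\in\R^d$ write $(y,p')=\Phi(x,\tilde p)$, so that $\rmd\tilde p=h^{-d}\rmd y$ and $\pi(x)\gs(\tilde p)\alpha(x,\tilde p)\le\pi(y)\gs(p')$. For $f\ge0$, using \eqref{eq:o} again,
\[
\nu_j(f)\le M_0\int\gs(\tilde p)\,\alpha(x,\tilde p)\,Of(y,p')\,\rmd\tilde p
\le\frac{M_0}{\pi(x)h^d(2\uppi\delta)^{d/2}}\int\Pi f(y)\,\pi(y)\,\rmd y\;.
\]
This proves \eqref{eq:density}. In particular $\norm{\rmd\nu_j/\rmd\mu}^2\le M\,\PP(\mathsf t=j)$.

Let $|f|\le1$. Decomposing according to the value of $\mathsf t$ and using \eqref{eq:L2} and \eqref{eq:tail}, we get
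\[
|P^nf(z)-\mu(f)|\le2W(p)\rme^{-\delta n/8}+\sum_{j=1}^n\sqrt{MW(p)}\,\rme^{-\delta(j-1)/16}\,\rme^{1-c\psi(n-j)}\;.
\]
By \Href{H:smooth}, $1\ge\pi(x)\int\rme^{-g(x)\cdot v-|v|^2/2}\rmd v\ge\pi(x)$, so $M\ge1$. Since $c\psi\le\delta/32$, the right-hand side is at most $C\delta^{-1}W(p)\sqrt M\,\rme^{-c\psi n}$. This is \eqref{eq:TV}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof-exact}

By \eqref{eq:L2} and the condition on $\delta$,
\[
\trel\lesssim\frac1\psi\lesssim\frac{(\delta+h\sqrt\lambda)^2}{\delta h^2\lambda}\lesssim\frac1\delta+\frac\delta{h^2\lambda}\;.
\]
We now bound $n=\trel$ from below by each of the two terms.

By \Href{H:smooth} and Lemma~\ref{lem:poincare}, $f=H-\mu(H)$ belongs to $\mathrm{L}^2(\mu)$, and $\norm f^2\ge d/2$. We have $(O-\Id)f=(1-\eta^2)(d-|p|^2)/2$ and $(T-\Id)f=\alpha\tau$. By Lemma~\ref{lem:energy} and $h^2\le\delta$,
\[
\norm{(P-\Id)f}\le2\norm{(O-\Id)f}+\norm{(T-\Id)f}\lesssim\delta\norm f\;.
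\]
Since $(1-1/\rme)\norm f\le\norm{f-P^nf}\le n\norm{(P-\Id)f}$, we get $n\gtrsim1/\delta$.

Next, choose a smooth $v$, constant outside a compact set, with $\pi(v)=0$, $\norm v=1$ and $\norm{\nabla v}^2\le2\lambda$. Proposition~\ref{prop:dissipation} gives $P^kv=u_k+w_k$ with $\norm{w_k}^2+h^2\norm{\nabla u_k}^2\lesssim\cD(P^kv)/\delta$. By the reversibility of $R$,
\[
\ps v{(\Id-P)P^kv}=\tfrac12\,\mu\bigl(\alpha\,(v\circ\Phi-v)(u_k\circ\Phi-u_k)\bigr)+\ps{(\Id-P^*)v}{w_k}\;.
\]
By \eqref{eq:T1}, this is at most $Ch\sqrt\lambda\,(\cD(P^kv)/\delta)^{1/2}$. We sum over $k<n$ and use $\sum_k\cD(P^kv)\le1$:
\[
1-1/\rme\le1-\ps v{P^nv}\lesssim h\sqrt{\lambda n/\delta}\;.
\]
Hence $n\gtrsim\delta/(h^2\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:proof-minimax}

After a translation, every $U\in\mathcal U(\mtt,1)$ satisfies \Href{H:smooth} and \Href{H:convex} with $\ell=\Ktt=0$ and $\lambda\ge\mtt$. The upper bound is then Theorem~\ref{thm:exact} with $h^2=1/(24d)$ and $\delta=d^{-1/2}$.

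The lower bound rests on the following lemma. It shows that rejections alone make the motion diffusive, whatever the friction is.

\begin{lemma}\label{lem:flips}
Let $h>0$ and $\eta\in[0,1)$ be arbitrary. Let $v$ be a real function of $x$ with $\norm v=1$, and put $\Upsilon=v\circ\Phi-v$. For $n\ge1$,
\[
1-\ps v{P^nv}\le\sqrt n\;\mu\Bigl(\frac{\Upsilon^2\1_{\{\tau>1/n\}}}{\rme^\tau-1}\Bigr)^{1/2}+2n\,\mu\bigl(\Upsilon^2\1_{\{0\le\tau\le1/n\}}\bigr)^{1/2}\;.
\]
\end{lemma}
\begin{proof}
Let $f_k=OP^kv$ and $j_k=f_k\circ\Phi-f_k\circ S$. Then $\norm{j_k}_\alpha\le2$. Computing the conditional variance under $T$ gives $\mu(\alpha(1-\alpha)j_k^2)=\norm{f_k}^2-\norm{Tf_k}^2\le\cD(P^kv)$. These quantities therefore sum to at most $1$.

The involution $S\circ\Phi$ preserves $\alpha\mu$, changes the signs of $\tau$ and $\Upsilon$, and exchanges $f_k\circ\Phi$ and $f_k\circ S$. With $Ov=v$ and \eqref{eq:basic}, this gives
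\[
\ps v{P^kv-P^{k+1}v}=\ps v{(\Id-T)f_k}=-\mu(\alpha\Upsilon\,f_k\circ S)=\tfrac12\mu(\alpha\Upsilon j_k)\le\mu\bigl(\1_{\{\tau\ge0\}}\alpha|\Upsilon j_k|\bigr)\;.
\]
Sum over $k<n$ and apply the Cauchy--Schwarz inequality separately on $\{0\le\tau\le1/n\}$ and on $\{\tau>1/n\}$, where $\alpha/(1-\alpha)=1/(\rme^\tau-1)$.
\end{proof}

Suppose first that $h\le1/10$. Following the examples of \cite{LST}, we use a potential whose Hessian oscillates at scale $h$. Up to an additive constant, let
\[
U(x)=\mtt x_1^2/2+\sum_{i=2}^dV(x_i)\;,\qquad V(s)=s^2/4-(h^2/4)\cos(s/h)\;.
\]
Since $1/4\le V''\le3/4$ and $\mtt\le1/4$, we have $U\in\mathcal U(\mtt,1)$. The energy error is a sum $\tau=\sum_i\tau_i(x_i,p_i)$ whose terms are independent under $\mu$.

\begin{lemma}\label{lem:anti}
Under $\mu$, the law of $\tau_2+\dots+\tau_d$ is the sum of a measure with density at most $C/(h^2\sqrt d)$ and a measure of mass at most $\rme^{-c_2d}$, where $c_2>0$ is universal.
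\end{lemma}
\begin{proof}
Consider one coordinate $(x,p)$. Put $\xi=x/h$, $q=p-hV'(x)/2$ and $y=x+hq$. Then
\begin{align*}
\tau_2&=V(y)-V(x)-(hq/2)\{V'(x)+V'(y)\}+(h^2/8)\{V'(y)^2-V'(x)^2\}\;,\\
\partial_p\tau_2&=(h^2/8)\{\sin(\xi+q)-\sin\xi-q\cos(\xi+q)\}+(h^3/4)V'(y)V''(y)\;.
\end{align*}
The set $\mathsf E=\{x:|x|\le1,\ \operatorname{dist}(x/h,2\uppi\mathbb Z)\le1/10\}$ has probability at least $c$. Let $x\in\mathsf E$ and $|p-\uppi|\le1/10$. Then $|q-\uppi|\le1/5$, the expression in braces in $\partial_p\tau_2$ lies in $[2.4,3.75]$, and $|V'(y)V''(y)|\le1$. Hence $h^2/4\le\partial_p\tau_2\le h^2/2$. Given $x\in\mathsf E$, the law of $\tau_2$ therefore dominates a universal multiple of the uniform law on some interval of length $h^2/20$.

It follows that each $\tau_i$, $i\ge2$, can be realized so that, with a universal probability $c_3>0$, it is the sum of a uniform variable on $[0,h^2/20]$ and an independent variable. By the Chernoff bound, this happens for at least $c_3(d-1)/2$ indices, except on an event of probability at most $\rme^{-c_2d}$. A sum of $k$ such independent uniform variables has a log-concave density with standard deviation of order $h^2\sqrt k$. This density is thus bounded by $C/(h^2\sqrt k)$.
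\end{proof}

Take $v=\sqrt{\mtt}\,x_1$ and $n=\trel$, which we may assume to be finite. The function $\Upsilon$ depends only on $(x_1,p_1)$, and $\mu(\Upsilon^2)=\mtt h^2+\mtt^2h^4/4\le2\mtt h^2$. We apply Lemma~\ref{lem:flips}, and then Lemma~\ref{lem:anti} conditionally on $(x_1,p_1)$. Since $\int_{1/n}^\infty(\rme^s-1)^{-1}\rmd s\le\log(2n)$, we obtain
\[
1\lesssim\mtt h^2\Bigl\{\frac{n\log(2n)}{h^2\sqrt d}+n^2\rme^{-c_2d}\Bigr\}\;.
\]
So either $n\log(2n)\gtrsim\kappa\sqrt d$ or $n^2\gtrsim\kappa\rme^{c_2d}$. If $\kappa\le\rme^{c_2d/2}$, each alternative implies that $n\gtrsim\kappa\sqrt d/\log(\kappa d)$.

Suppose now that $h>1/10$, and let $\pi=\gs$. The acceptance probability $\Pi\alpha$ is continuous, and $\Pi\alpha(0)=(1+h^4/4)^{-d/2}\le\rme^{-2c_4d}$ for a universal $c_4>0$. Testing $R$ on the centred indicator of a small ball around $0$ gives $1-\norm R_0\le\rme^{-2c_4d}$. By Proposition~\ref{prop:general} below, $\trel\gtrsim\rme^{c_4d}$. This is at least $c\kappa\sqrt d$ if $\kappa\le\rme^{c_4d/2}$. \qed

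\section{Extension to general potentials and several leapfrog steps}\label{sec:extension}

Let $U$ be any $\mathrm{C}^1$ potential and $h>0$ any step size, and replace $\Phi$ by one of its iterates in the definitions of $\tau$, $\alpha$ and $T$. Then $R=\Pi T\Pi$ is the usual Hamiltonian Monte Carlo kernel, and \eqref{eq:basic} and Lemma~\ref{lem:abstract} are unchanged. Let $\gamma=1-\norm R_0$ be the absolute spectral gap of $R$.

\begin{proposition}\label{prop:general}
For all $\eta\in[0,1)$ and $n\ge1$,
\[
1-n\sqrt{2\gamma}\le\norm{P^n}_0\le(1-\delta\gamma/5)^{n/2}\;.
\]
In particular, $P$ converges geometrically in $\mathrm{L}^2(\mu)$ if and only if $R$ does so in $\mathrm{L}^2(\pi)$.
\end{proposition}
\begin{proof}
If $f$ is centred, then $\gamma\norm{f_0}^2\le\norm{f_0}^2-\norm{Rf_0}^2$ for $f_0=\Pi f$. Lemma~\ref{lem:abstract} gives $\delta\gamma\norm f^2\le5\cD(f)$, which is the upper bound.

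For the lower bound, let $v$ be a real centred function of $x$ with $\norm v=1$, and let $\epsilon\in\{-1,1\}$ be the sign of $\ps v{Rv}=\ps v{Pv}$. Then $\norm{Pv-\epsilon v}^2\le2-2|\ps v{Rv}|$ and $\norm{P^nv}\ge1-n\norm{Pv-\epsilon v}$. It remains to let $|\ps v{Rv}|$ tend to $1-\gamma$.
\end{proof}

The lower bound is the usual square-root limit on the gain from lifting a reversible chain \cite{CLP,EL}. The upper bound shows that the friction has no influence on whether geometric convergence holds. It does not capture the rate: for one leapfrog step and a fixed friction it gives a rate of order $h^3$ per step, whereas Theorem~\ref{thm:main} gives the order $h$.

\appendix
\section{Technical results}

We keep the normalization $\Ltt=1$.

\begin{lemma}\label{lem:poincare}
Assume \Href{H:smooth} and \Href{H:convex}. There are $a,a'>0$ such that $U(x)\ge a|x|-a'$ for all $x$, and $\lambda>0$.
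\end{lemma}
\begin{proof}
On each of the $2d$ half-spaces $\{\pm x_i\ge\Ktt\}$, the function $\rme^{-U}$ is log-concave and integrable, so it decays exponentially. These half-spaces cover the complement of a cube, which proves the first claim. Since $U$ is convex along rays outside the ball of radius $\Ktt$, it follows that $x\cdot\nabla U(x)\ge a|x|/2$ for large $|x|$. For a $\mathrm{C}^2$ potential bounded from below, this condition implies a Poincar\'e inequality \cite[Corollary 1.6]{BBCG}.
\end{proof}

\begin{lemma}\label{lem:ibp}
Assume \Href{H:smooth}. For $F\in\mathrm{C}^1_c(\R^d)$ and $b\in\mathrm{C}_c^\infty(\R^d)$,
\begin{align}
\norm{|g|F}&\le\sqrt d\,\norm F+2\norm{\nabla F}\;,\label{eq:ibp1}\\
\norm{F\cL U}&\le\sqrt d\,\norm F+\norm{|g|F}+2\norm{|g|\nabla F}\;,\label{eq:ibp2}\\
\norm{\D^2b}^2&\le\norm{\cL b}^2+\ell\norm{\nabla b}^2\;.\label{eq:ibp3}
\end{align}
\end{lemma}
\begin{proof}
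An integration by parts gives
\[
\norm{|g|F}^2=\pi(F^2\Delta U+2Fg\cdot\nabla F)\le d\norm F^2+2\norm{|g|F}\,\norm{\nabla F}\;,
\]
and \eqref{eq:ibp1} follows. For a smooth compactly supported vector field $X$, two integrations by parts give
\[
\norm{\operatorname{div}X-g\cdot X}^2=\pi\bigl(\operatorname{tr}\{(\D X)^2\}+X\cdot\D^2UX\bigr)\;.
\]
This identity extends to $\mathrm{C}^1_c$ fields by approximation. With $X=\nabla b$ it gives \eqref{eq:ibp3}. With $X=Fg$ we have $\operatorname{div}X-g\cdot X=F\cL U+g\cdot\nabla F$, and the Frobenius norm of $\D X$ is at most $\sqrt d\,|F|+|g||\nabla F|$. This gives \eqref{eq:ibp2}.
\end{proof}

\begin{lemma}\label{lem:GP}
Let $P$ be a contraction on a complex Hilbert space and $r\in(0,1]$. Assume that $\norm{(P-\zeta)f}\ge r\norm f$ for all $f$ and all $|\zeta|=1$. Then $\norm{P^nf}\le\rme^{1-rn/12}\norm f$ for all $f$ and $n\ge0$.
\end{lemma}
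\begin{proof}
Let $N=\lceil5/r\rceil$, $\chi_k=\min(k,2N-k)$ for $0\le k\le2N$, and $F(\zeta)=\sum_{k=0}^{2N}\zeta^{-k}\chi_kP^kf$. Then
\[
(\zeta-P)F(\zeta)=\sum_{k=0}^{2N-1}\zeta^{-k}(\chi_{k+1}-\chi_k)P^{k+1}f\;.
\]
By Parseval's identity on the unit circle, $r^2\sum_k\chi_k^2\norm{P^kf}^2\le2N\norm f^2$. Since $\norm{P^kf}$ is nonincreasing and $\sum_k\chi_k^2\ge2N^3/3$, we get $\norm{P^{2N}f}\le\sqrt3\,\norm f/(rN)\le\norm f/\rme$. We conclude by iteration, using $2N\le12/r$.
\end{proof}

\end{document}
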